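\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{On the Minimax Sample Complexity of Natural Actor-Critic\\ with Two-layer Neural Network Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural actor-critic methods with neural critics now have guarantees that are optimal in the accuracy $\epsilon$, but their dependence on the discount factor $\gamma$ has remained unsettled. We study the setting of Gaur et al.\ (2023), with a general smooth actor and a two-layer ReLU critic, for which they state a sample complexity of $\tO(\epsilon^{-4}(1-\gamma)^{-4})$. We propose an algorithm whose actor follows an exponentially tilted advantage, and prove a sample complexity of $\tO\big(C(p+q)\,\epsilon^{-2}(1-\gamma)^{-3}\big)$. Here $p$ and $q$ count the parameters of the critic and the actor, and $C$ is the concentrability coefficient of the optimal policy alone. A lower bound matches this rate in $\epsilon$, $1-\gamma$, $C$ and $p+q$, up to logarithms. The result needs no Fisher non-degeneracy and no overparametrization, and it has no error term for sampled activation patterns. Its critic step is non-convex. We also give a polynomial-time variant with a convex critic step, whose leading term is again $\epsilon^{-2}(1-\gamma)^{-3}$.
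\end{abstract}

\section{Introduction}

\textbf{Motivation.} A Natural Actor-Critic (NAC) method \citep{kakade2001,peters2008} fits a critic to the current policy and moves the actor along the resulting natural gradient. \citet{gaur2023} analyzed this scheme with a two-layer ReLU critic. With $H=1/(1-\gamma)$, their Theorem 1 states that the algorithm NAC2L needs $\tO(\epsilon^{-4}H^4)$ samples to reach a gap of
\begin{equation}\label{eq:old}
\epsilon+H\big(\epsilon_{bias}+\sqrt{\epsilon_{approx}}+\epsilon_{|\tilde D|}\big).
\end{equation}
The last three terms are due to the actor class, the critic class and the sampling of activation patterns. Later work on neural critics lowered the exponent of $1/\epsilon$ to three \citep{gaur2024} and then to two \citep{ganesh2025}. For finite MDPs the optimal rate is $\epsilon^{-2}H^3$ \citep{azar2013,li2024}. We know of no guarantee at this rate for a general actor with a neural critic.

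\textbf{Challenges.} A gap of $\epsilon$ calls for Bellman errors of order $\epsilon/H$, while a Bellman target can have variance of order $H^2$. Least-squares analyses therefore stop at $\epsilon^{-2}H^4$. Tabular analyses save a factor of $H$ through the law of total variance: along the trajectories of a policy, its own value function has average one-step variance $\mathcal O(H)$. An actor-critic analysis needs this bound for a learned critic of the \emph{current} policy along the trajectories of the \emph{optimal} policy. The law of total variance does not cover that case, and a neural network offers no pointwise confidence intervals with which to recover it.

\textbf{Approach.} We let the actor control the variance of the critic. Before fitting the natural gradient, we multiply the estimated advantage at state $s$ by $e^{-V(s)/H}$, where $V$ is the critic's state value. This factor lies in $[1/e,1]$. It turns the performance difference identity into an inequality that bounds both the value gap and the variance of the critic along the optimal policy. A pessimistic critic with a variance-adaptive loss then converts small variance into small error. This lets us address the following question:

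\begin{center}\emph{Can Natural Actor-Critic with a two-layer neural critic attain the minimax\\ sample complexity in both the accuracy and the horizon?}\end{center}

\textbf{Contributions.} We show that it can.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the rate $\tO(C(p+q)\epsilon^{-2}H^3)$, with high probability, for a single returned policy. It improves both exponents of \citet{gaur2023}, removes $\epsilon_{|\tilde D|}$ from \eqref{eq:old}, and needs coverage of one policy instead of all. With restarts it needs no ergodicity.
\item Theorem~\ref{thm:convex} keeps the convex critic parametrization of NAC2L and runs in polynomial time. Its leading term is $\tO(C^2p\,\epsilon^{-2}H^3)$, where the optimal policy must now also be covered when started from the data distribution.
\item Theorem~\ref{thm:lower} shows that the rate of Theorem~\ref{thm:main} is optimal up to logarithms.
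\end{itemize}

\section{Related Works}

\textbf{Natural Actor-Critic.} The best rate we know for a general actor and a neural critic in discounted MDPs is the $\tO(\epsilon^{-2})$ of \citet{ganesh2025}, which uses wide networks and a non-degenerate Fisher matrix. \citet{naskar2026} show that uniform Fisher non-degeneracy, combined with the usual transfer error assumption, already places the initial policy within the error floor. They obtain $\tO(\epsilon^{-2})$ for fixed problem parameters by sampling regression actions from a behavior policy, under an eigenvalue condition on the regression matrix. We also regress under a behavior policy, and we need no eigenvalue condition.

\textbf{Sample Complexity of PG Algorithms.} Without a critic, \citet{mondal2024} obtain $\tO(\epsilon^{-2}H^6)$. Under gradient domination, \citet{cesani2026} prove upper and lower bounds of order $\epsilon^{-2}H^5$ and $\epsilon^{-2}H^3$, counted in transitions. Our Lemma~\ref{lem:regret} is the regret argument of \citet{agarwal2021}.

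\textbf{Pessimistic Critics.} Pairing a pessimistic critic with a no-regret actor is due to \citet{xie2021} and \citet{zanette2021}, and \citet{li2026} extend it to standalone parametric actors. For general Bellman-complete classes the standard rate is $\epsilon^{-2}H^4$ \citep{xie2020,xie2021}. A recent preprint \citep{horizon2026} examines this extra factor of $H$ as a cost of offline data under realizability, completeness and concentrability. Our theorems use structure beyond those three conditions: approximable variances in Theorem~\ref{thm:main}, and data generated by a policy in Theorem~\ref{thm:convex}. Optimal horizon dependence is known for finite MDPs under single-policy coverage \citep{li2024}, for variance-weighted regression under uniform coverage \citep{xiong2023,di2024}, and for realizable transition models \citep{wang2025}.

Several of our tools are borrowed. Testing Bellman residuals against weight functions follows \citet{uehara2020} and \citet{zanette2022}, and penalizing by an empirical second moment follows \citet{maurer2009}. The convex variant uses uncertainty weights in the manner of \citet{he2022}, and a strongly convex objective on the critic as in \citet{huang2022} and \citet{uehara2023}. We have not seen the tilted update or Lemma~\ref{lem:tilt} elsewhere. Table~\ref{tbl} lists the closest results.

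\begin{table}[t]
\centering\small
\caption{Transitions needed for an $\epsilon$-optimal policy, up to approximation error. Assumptions differ between rows. A dagger means that the dependence on $H$ is suppressed.}\label{tbl}
\begin{tabular}{|l|c|c|c|}\hline
References & Actor & Critic & Sample Complexity\\\hline
\citet{gaur2023} & General & Two-layer ReLU & $\tO(\epsilon^{-4}H^4)$\\
\citet{gaur2024} & Neural & Multi-layer & $\tO(\epsilon^{-3})^\dagger$\\
\citet{ganesh2025} & General & Multi-layer & $\tO(\epsilon^{-2})^\dagger$\\
\citet{cesani2026} & General & None & $\tO(\epsilon^{-2}H^5)$\\
\citet{xie2021} & Exhaustive search & General & $\tO(\epsilon^{-2}H^4)$\\\hline
This work & General & Two-layer ReLU & $\tilde\Theta(\epsilon^{-2}H^3)$\\\hline
\end{tabular}
\end{table}

\section{Problem Setup}

The MDP has a measurable state space $\cS$, a finite action set with $|\cA|\ge2$, a transition kernel $P$, random rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. A pair $x=(s,a)$ is encoded as a vector in $[0,1]^d$, and $(r,s')$ denotes the reward and next state drawn at $x$. Policies are stationary. We write $Q^\pi$, $V^\pi$ and $A^\pi=Q^\pi-V^\pi$ as usual, and $\pi^*$ is optimal at every state, with values $Q^*,V^*$.

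For an initial state distribution $\nu$, let $U(\nu)=\E_{s\sim\nu}U(s)$ and $d^\pi_\nu=(1-\gamma)\sum_{j\ge0}\gamma^j\Pr^\pi(x_j\in\cdot)$. Telescoping gives, for every bounded $U:\cS\to\mathbb R$,
\begin{equation}\label{eq:flow}
H\,\E_{d^\pi_\nu}\big[U(s)-\gamma U(s')\big]=U(\nu).
\end{equation}

The actor is $\pi_\lambda$ with $\lambda\in\mathbb R^q$ and score $\psi_\lambda(x)=\nabla_\lambda\log\pi_\lambda(a|s)$. We abbreviate $Q^{\pi_\lambda}$ to $Q^\lambda$, and likewise $V^\lambda$ and $A^\lambda$. For a critic $f$, define
\begin{gather*}
V_{f,\lambda}(s)=\sum_a\pi_\lambda(a|s)f(s,a),\qquad T^\lambda f(x)=\E\big[r+\gamma V_{f,\lambda}(s')\mid x\big],\\
g_{f,\lambda}=f-T^\lambda f,\qquad \sigma^2_{f,\lambda}(x)=\mathrm{Var}\big(r+\gamma V_{f,\lambda}(s')\mid x\big).
\end{gather*}
A standard NAC step fits $w^\top\psi_\lambda$ to $f-V_{f,\lambda}$ and adds a multiple of $w$ to $\lambda$.

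The learner collects $n$ transitions $(x_i,r_i,s_i')$ with a behavior policy, for example the initial actor. It also draws $n$ independent states from $\nu$. We write $\hE$ and $\hE_\nu$ for averages over these two samples. The temporal difference errors are
\[
\zeta^{f,\lambda}_i=f(x_i)-r_i-\gamma V_{f,\lambda}(s_i').
\]
Throughout, $c$ is an absolute constant that may change between occurrences, $(z)_+=\max\{z,0\}$, and $|z|_\tau=(|z|-\tau)_+$.

\section{Proposed Approach}

\subsection{Tilted Natural Actor-Critic with 2-Layer Critic Parametrization}

The critic class consists of all width-$m$ ReLU networks with bounded weights and clipped output:
\[
\cF=\Big\{x\mapsto\mathrm{clip}_{[0,H]}\Big(\sum_{j=1}^m b_j\,(u_j^\top x)_+\Big):\ |b_j|\le B,\ \|u_j\|_\infty\le B\Big\},\qquad p=m(d+1).
\]
Actor directions are taken from $\cW_\lambda=\{w:\|w\|_2\le W,\ \sup_x|w^\top\psi_\lambda(x)|\le M\}$. Here $B,W\ge1$ and $M\ge H$.

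The algorithm has a coverage level $C\ge1$, a tolerance $\tau\ge0$ and a penalty weight $\alpha>0$. Its test functions divide a candidate Bellman error by a candidate variance:
\[
\Omega=\Big\{\mathrm{sign}(f_1-f_2)\,\min\Big\{C,\ \frac{|f_1-f_2|_{8\tau}}{12\alpha H(1+f_3)}\Big\}:\ f_1,f_2,f_3\in\cF\Big\}.
\]
The critic loss and the tilted advantage are
\[
\cL_\lambda(f)=\sup_{\omega\in\Omega}\hE\Big[\omega\,\zeta^{f,\lambda}-\alpha\,(\omega\,\zeta^{f,\lambda})^2-2\tau|\omega|\Big],\qquad
\tilde A_{f,\lambda}=e^{-V_{f,\lambda}/H}\,(f-V_{f,\lambda}).
\]
Each iteration of Algorithm~\ref{alg} fits the critic and the actor direction together, by minimizing
\begin{equation}\label{eq:obj}
\Phi_\lambda(f,w)=\hE_\nu V_{f,\lambda}+12H\,\cL_\lambda(f)+6CH\,\hE\big|\tilde A_{f,\lambda}-w^\top\psi_\lambda\big|_{4\tau}.
\end{equation}
The first term makes the critic pessimistic, the second enforces the Bellman equation, and the third is the compatible regression. The minimum is approximately a lower bound on $V^\lambda(\nu)$, so it also serves to select the output.

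\begin{algorithm}[t]
\caption{Natural Actor-Critic with a Pessimistic 2-Layer Critic}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sample size $n$, iteration count $K$, step size $\eta$, accuracy $\epsilon$, objective $\Phi$
\STATE Collect $n$ transitions and $n$ states from $\nu$. Set $\lambda_1=0$.
\FOR{$k=1,\dots,K$}
\STATE Find $(f_k,w_k)$ minimizing $\Phi_{\lambda_k}$ over $\cF\times\cW_{\lambda_k}$ to within $\epsilon$
\STATE Set $J_k=\Phi_{\lambda_k}(f_k,w_k)$ and $\lambda_{k+1}=\lambda_k+\eta w_k$
\ENDFOR
\STATE \textbf{Output:} $\hat\pi=\pi_{\lambda_{\hat k}}$, where $\hat k\in\arg\max_k J_k$
\end{algorithmic}
\end{algorithm}

\subsection{Convex Reformulation}\label{sec:convex}

NAC2L makes its critic step convex by sampling gate vectors $\mathsf g_1,\dots,\mathsf g_{|\tilde D|}$, following \citet{mishkin2022}. For gates chosen independently of the data, this gives the gated ReLU class
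\[
\cF_{\tilde D}=\{u^\top\phi:u\in\mathcal U\},\qquad \phi(x)=\big(\mathbf 1\{\mathsf g_j^\top x>0\}\,x\big)_{j\le|\tilde D|}\in[0,1]^p,\qquad p=d|\tilde D|.
\]
Here $\mathcal U\subset\{\|u\|_2\le B\}$ is a polytope with a description of polynomial size, on which $|u^\top\phi|\le H$ everywhere. The set $\{\|u\|_1\le H\}$ used in NAC2L is an example. We use the gated network itself as the critic.

Let $L=\sqrt{p\iota}$, with $\iota$ the logarithm in \eqref{eq:param} below, and let $\phi_i=\phi(x_i)$. Starting from $\Sigma_0=I/(B^2n)$, set
\[
y_i=\|\phi_i\|_{\Sigma_{i-1}^{-1}},\qquad v_i=1+\frac{\sqrt n\,y_i}{L},\qquad \Sigma_i=\Sigma_{i-1}+\frac{\phi_i\phi_i^\top}{v_i}.
\]
These weights define a seminorm on $\mathbb R^n$, $N(z)=n^{-1/2}\big\|\sum_i\phi_iz_i/v_i\big\|_{\Sigma_n^{-1}}$. Let $\varphi(v)=(v+2H)^2/(2H)$. The convex variant runs Algorithm~\ref{alg} over $\cF_{\tilde D}\times\{\|w\|_2\le W\}$ with the objective
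\begin{equation}\label{eq:objc}
\Phi'_\lambda(f,w)=\tfrac12(\hE_\nu+\hE)\,\varphi(V_{f,\lambda})+12CH\,N(\zeta^{f,\lambda})+6CH\,\hE\big|f-V_{f,\lambda}-w^\top\psi_\lambda\big|.
\end{equation}
Minimizing \eqref{eq:objc} over $(u,w)$ is a second-order cone program of polynomial size. The curvature of $\varphi$ takes over the role of the tilt.

\section{Global Convergence Analysis}

\subsection{Assumptions}

All iterates lie in $\Lambda=\{\|\lambda\|_2\le\eta KW\}$.

\begin{assump}\label{a:smooth}
The policy $\pi_0$ is uniform, and for some $\beta\ge1$ we have $\|\psi_\lambda(x)-\psi_{\lambda'}(x)\|_2\le\beta\|\lambda-\lambda'\|_2$ for all $x$ and all $\lambda,\lambda'\in\mathbb R^q$.
\end{assump}

This is the smoothness condition of \citet{agarwal2021} and \citet{gaur2023}. Since $-\log\pi_\lambda(a|s)$ is nonnegative and $\beta$-smooth, $\|\psi_0\|_2^2\le2\beta\log|\cA|$. Hence $G:=\sup_{\lambda\in\Lambda,x}\|\psi_\lambda(x)\|_2\le\sqrt{2\beta\log|\cA|}+\beta\eta KW$.

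\begin{assump}\label{a:data}
Let $\cH_i$ be the history of the first $i$ transitions. Given $\cH_{i-1}$ and $x_i$, the pair $(r_i,s_i')$ is drawn from the MDP at $x_i$. There are a distribution $\mu$ and $t_{\rm mix}\ge1$ such that $d_{TV}\big(\Pr(x_{i+j}\in\cdot\mid\cH_i),\mu\big)\le e^{1-j/t_{\rm mix}}$ for all $i\ge0$ and $j\ge1$.
\end{assump}

One trajectory of a geometrically mixing behavior policy $\pi_b$ satisfies this. So does the \emph{restart sampler}, which starts from $\nu$, follows $\pi_b$, and returns to $\nu$ with probability $1-\gamma$ after each transition. Conditioning on the last restart bounds the distance to $\mu=d^{\pi_b}_\nu$ by $\gamma^j$. Thus the restart sampler has $t_{\rm mix}=H$ in every MDP.

Let $\mu_\cS$ and $\mu P$ be the laws of $s$ and $s'$ when $x\sim\mu$, and let $\mu_\lambda=\frac14\big[\mu+(\nu+\mu_\cS+\mu P)\otimes\pi_\lambda\big]$.

\begin{assump}\label{a:critic}
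For every $\lambda\in\Lambda$, $f\in\cF$ and $h\in\{Q^\lambda,\ T^\lambda f,\ \sigma^2_{f,\lambda}/H\}$, some $f'\in\cF$ satisfies $\E_{\mu_\lambda}|h-f'|_\tau\le\epsilon_{\rm cr}$.
\end{assump}

These three targets take values in $[0,H]$. \citet{gaur2023} require the network to approximate every function with that range.

\begin{assump}\label{a:actor}
For every $\lambda\in\Lambda$, some $w\in\cW_\lambda$ satisfies $\E_\mu\big|e^{-V^\lambda/H}A^\lambda-w^\top\psi_\lambda\big|_\tau\le\epsilon_{\rm ac}$.
\end{assump}

This concerns one function for each $\lambda$, where \citet{gaur2023} again quantify over all bounded functions. It differs from the usual compatibility condition by the tilt. The convex variant replaces Assumptions~\ref{a:critic} and~\ref{a:actor} by the next one, which has no tilt and no variance.

\begin{assump}\label{a:convex}
For every $\lambda\in\Lambda$, $f\in\cF_{\tilde D}$ and $h\in\{Q^\lambda,T^\lambda f\}$, some $f'\in\cF_{\tilde D}$ satisfies $\E_{\mu_\lambda}(h-f')^2\le\epsilon_{\rm gate}$. For every $\lambda\in\Lambda$, some $w$ with $\|w\|_2\le W$ satisfies $\E_\mu|A^\lambda-w^\top\psi_\lambda|\le\epsilon_{\rm comp}$. Moreover $\gamma\,\mu P\le\mu_\cS$.
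\end{assump}

The last inequality holds for both samplers above: $\mu_\cS=\mu P$ for the first, and $\mu_\cS=(1-\gamma)\nu+\gamma\mu P$ for the second.

\subsection{Main Result}

Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$. With a large enough absolute constant $c_0$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\alpha=\frac{\epsilon}{216\,CH^2},\qquad \eta=\frac{\epsilon}{H\beta W^2},\qquad K=\Big\lceil\frac{2H^2\beta W^2\log|\cA|}{\epsilon^2}\Big\rceil,\\
t=\lceil t_{\rm mix}(1+\log n)\rceil,\qquad \iota=c_0\log Z,\qquad Z=\frac{2n(p+q)\beta WBCHM|\cA|}{\epsilon\delta}.
\end{gathered}
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:actor} hold, and run Algorithm~\ref{alg} with objective \eqref{eq:obj} and
\begin{equation}\label{eq:n}
n\ \ge\ C(p+q)\,\iota\,\Big(\frac{H^3}{\epsilon^2}+\frac{tHM}{\epsilon}\Big).
\end{equation}
With probability at least $1-\delta$, simultaneously for all policies $\pi$ with $d^\pi_\nu\le C\mu$,
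\[
V^\pi(\nu)-V^{\hat\pi}(\nu)\le c\,\big(\epsilon+H\tau+CH(\epsilon_{\rm cr}+\epsilon_{\rm ac})\big).
\]
\end{thm}

In the setting of \citet{gaur2023} we may take $\pi=\pi^*$, $\tau=\sqrt{\epsilon_{approx}}+2\epsilon_{bias}$, $\epsilon_{\rm cr}=\epsilon_{\rm ac}=0$ and $M=2H$ (Appendix~\ref{app:compare}). For $\epsilon\le1$, the restart sampler and a rescaling of $\epsilon$ then give
\[
V^*(\nu)-V^{\hat\pi}(\nu)\le\epsilon+\frac{c}{1-\gamma}\big(\epsilon_{bias}+\sqrt{\epsilon_{approx}}\big)
\qquad\text{with}\qquad n=\tO\Big(\frac{C(p+q)}{\epsilon^2(1-\gamma)^3}\Big).
\]
On a single trajectory, the mixing time enters only the term of order $1/\epsilon$.

\begin{thm}\label{thm:convex}
Let Assumptions~\ref{a:smooth}, \ref{a:data} and~\ref{a:convex} hold, and let $d^{\pi^*}_\rho\le C\mu$ for $\rho=(\nu+\mu_\cS)/2$. Put $M=\max\{H,WG\}$, and run the convex variant with
\begin{equation}\label{eq:nc}
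n\ \ge\ C^2p\,\iota^2\Big(\frac{H^3}{\epsilon^2}+\frac{(p+q)(H^3+tHM)}{\epsilon}\Big).
\end{equation}
With probability at least $1-\delta$, \ $V^*(\nu)-V^{\hat\pi}(\nu)\le c\,\big(\epsilon+CH(\sqrt{\epsilon_{\rm gate}}+\epsilon_{\rm comp})\big)$.
\end{thm}

When the scores are uniformly bounded, the second term of \eqref{eq:nc} is of order $1/\epsilon$.

\begin{thm}\label{thm:lower}
Let $m\ge24$, $d\ge2$, $C\ge4$, $\gamma\ge1/2$ and $\epsilon\le H/384$. There is a family of MDPs, with a common behavior policy and a common actor with $q\le md$, that has the following properties.
\begin{enumerate}
\item[(i)] Assumptions~\ref{a:smooth}--\ref{a:actor} hold with $\tau=\epsilon_{\rm cr}=\epsilon_{\rm ac}=0$, $\beta=1$, $B=mH$, $W=H\sqrt q$ and $M=t_{\rm mix}=H$. Also $d^{\pi^*}_\nu\le C\mu$.
\item[(ii)] A learner that returns an $\epsilon$-optimal policy with probability $7/8$ in every member needs $n\ge CmdH^3/(c\epsilon^2)$ transitions of the behavior policy. If it may query arbitrary pairs adaptively, it still needs $n\ge mdH^3/(c\epsilon^2)$.
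\end{enumerate}
\end{thm}

In this family $p+q\le3md$, so Theorems~\ref{thm:main} and~\ref{thm:lower} match up to logarithms for $\epsilon\le\min\{1,H/384\}$.

\section{Proof Sketch of Theorem~\ref{thm:main}}

The full proof is in Appendices~\ref{app:supp}--\ref{app:lemmas}. A subscript $k$ refers to $(f_k,\lambda_k)$, and we ignore approximation errors here.

\textbf{Separating the Error Components:} Lemma~\ref{lem:tilt} gives
\[
V^\pi(\nu)-V_k(\nu)+\tfrac1{12}\big(\E_{d^\pi_\nu}\sigma_k^2-4H\big)_+\le \underbrace{3H\,\E_{d^\pi_\nu}|g_k|}_{I}+\underbrace{H\,\E_{d^\pi_\nu}\big[e^{V^\pi/H}\tilde A_k\big]}_{II}.
\]
The variance on the left is what the tilt adds to the performance difference identity of \citet{kakade2002}.

\textbf{Bounding the Error in the Critic Step:} Lemma~\ref{lem:critic} bounds $I$ by the critic loss, plus $\mathcal O(\epsilon)$, plus $\frac{\epsilon}{12H}\E_{d^\pi_\nu}\sigma_k^2$. Variance up to $4H$ therefore costs only $\mathcal O(\epsilon)$. Any excess over $4H$ is cancelled by the left-hand side above.

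\textbf{Bounding the Error in the Actor Step:} The exponential splits the weight $e^{(V^\pi-V_k)/H}$ into two factors. The factor $e^{-V_k/H}$ is known and goes into the update. The factor $e^{V^\pi/H}$ is unknown but does not depend on $k$. A regret bound that holds at each $x$ separately (Lemma~\ref{lem:regret}) therefore controls the average of $II$ over $k$. Pessimism (Lemma~\ref{lem:pess}) then replaces the critic's value by the true value of the actor.

\section{Conclusions}

Up to logarithms, the minimax sample complexity with a smooth actor and a two-layer ReLU critic is $C(p+q)\epsilon^{-2}(1-\gamma)^{-3}$ under our assumptions, and a tilted natural actor-critic attains it. The upper bound uses only that the critic is bounded and Lipschitz in its $p$ parameters. It thus covers deeper networks once the logarithm of their Lipschitz constant is added to $\iota$.

\textbf{Limitations:} Theorem~\ref{thm:main} is a statistical result. We know no method for \eqref{eq:obj} better than a search that is exponential in $p$. The polynomial-time variant needs stronger coverage, pays an extra factor of $C$, and keeps the approximation error of the sampled gates. Both algorithms are off-policy and take $C$ as an input. Our approximation conditions are weaker than those of \citet{gaur2023}, but they are not comparable with the on-policy conditions of \citet{ganesh2025} or \citet{naskar2026}.

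\appendix
\section*{\centering Appendix}

\section{Comparison with the Assumptions of NAC2L}\label{app:compare}

Assumptions 3 and 4 of \citet{gaur2023} provide, for each $[0,H]$-valued function, a network and a linear combination of scores that approximate it under every distribution. Taking point masses gives uniform errors of $\sqrt{\epsilon_{approx}}$ and $\epsilon_{bias}$. Clipping does not increase the first error. The tilted advantage is a difference of two $[0,H]$-valued functions, so its uniform error is at most $2\epsilon_{bias}$.

Our Assumptions~\ref{a:critic} and~\ref{a:actor} therefore hold with $\tau=\sqrt{\epsilon_{approx}}+2\epsilon_{bias}$ and $\epsilon_{\rm cr}=\epsilon_{\rm ac}=0$. The conclusion is trivial for $\tau>1$, so we may take $M=2H$. We do require the approximants to obey some bounds $B$ and $W$. These enter \eqref{eq:n} only through a logarithm.

Their Assumption 5 gives our Assumption~\ref{a:data} on one trajectory, and it is not needed for the restart sampler. Their Assumption 6 bounds density ratios along all sequences of policies, and we use only the resulting bound on $d^{\pi^*}_\nu$. We use neither their Assumption 2 nor any of their lemmas.

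The choice of $\tau$ above needs an upper bound on the approximation errors. Without one, we can take $\tau=0$. The error floor is then multiplied by $C$, and the errors need only be small on average.

\section{Supplementary Lemmas and Definitions}\label{app:supp}

Let $\ell=(p+q)\iota$, and let $\E_i$ denote expectation given $\cH_{i-1}$ and $x_i$. The map $z\mapsto|z|_\tau$ is convex, and
\begin{equation}\label{eq:dead}
|z+z'|_{\tau+\tau'}\le|z|_\tau+|z'|_{\tau'},\qquad u|z|\le u\tau+C|z|_\tau\quad\text{for }0\le u\le C.
\end{equation}

\begin{lemma}\label{lem:mix}
Fix a function $h(x)$ with $|h|\le R$, and fix $\theta\in(0,1]$ and $y\ge1$. With probability at least $1-2e^{-y}$,
\[
|\hE h-\E_\mu h|\le\frac{\theta\,\E_\mu h^2}{R}+\frac{6Rty}{\theta n}.
\]
The same holds for $\hE_\nu$ and $\E_\nu$ with $t=1$. For $h\ge0$, the choice $\theta=1/2$ gives
\begin{equation}\label{eq:mult}
\hE h\le2\E_\mu h+24Rty/n,\qquad \E_\mu h\le2\hE h+24Rty/n.
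\end{equation}
\end{lemma}

\begin{proof}
Rescale to $R=1$. The claim is trivial if $t>n$. For $i\ge t$, the law of $x_i$ given $\cH_{i-t}$ is within $1/n$ of $\mu$. Let $X_i=\theta(h(x_i)-\E_\mu h)-\theta^2\E_\mu h^2-3/n$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E[e^{X_i}\mid\cH_{i-t}]\le1$.

Hence the exponential of the sum of the $X_i$ over one residue class modulo $t$ has mean at most one. By convexity, so does $\exp(t^{-1}\sum_{i\ge t}X_i)$. Markov's inequality gives $\sum_{i\ge t}X_i\le ty$ with probability at least $1-e^{-y}$. The indices $i<t$ add at most $2t/n$ to $\hE h-\E_\mu h$. Repeat the argument for $-h$.
\end{proof}

\begin{lemma}\label{lem:self}
Fix $f\in\cF$, $\lambda\in\Lambda$ and $\omega\in\Omega$, and omit the indices $f,\lambda$. With probability at least $1-2e^{-y}$,
\[
\hE\big[\omega g-3\alpha\omega^2(\sigma^2+g^2)\big]-\frac{y}{\alpha n}\ \le\ \hE\big[\omega\zeta-\alpha(\omega\zeta)^2\big]\ \le\ \hE[\omega g]+\frac y{\alpha n}.
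\]
\end{lemma}

\begin{proof}
Let $Y_i=\alpha\omega(x_i)\zeta_i$, so that $|Y_i|\le\alpha CH\le1/2$. In this range $e^{Y-Y^2}\le1+Y$ \citep{cesa2007}. Also $e^{-Y+Y^2}\le1-Y+3Y^2$, because $e^z\le1+z+\frac34z^2$ for $z\le1$. Therefore both
\[
\exp\sum_i\big(Y_i-Y_i^2-\E_iY_i\big)\qquad\text{and}\qquad\exp\sum_i\big(-Y_i+Y_i^2+\E_iY_i-3\E_iY_i^2\big)
\]
have mean at most one. Apply Markov's inequality, and use $\E_i\zeta_i=g(x_i)$ and $\E_i\zeta_i^2=\sigma^2(x_i)+g(x_i)^2$.
\end{proof}

The next lemma is used only for Theorem~\ref{thm:convex}. It adapts an argument of \citet{pinelis1994}.

\begin{lemma}\label{lem:vec}
Let $\xi_i$ be $\cH_i$-measurable with $\E_i\xi_i=0$ and $|\xi_i|\le4H$, and let $0<\theta\le1/(4H)$. With probability at least $1-2e^{-y}$,
\[
N(\xi)\le\frac Ln\Big(2\theta\sum_i\E_i\xi_i^2+\frac y\theta\Big).
\]
\end{lemma}

\begin{proof}
Put
\[
S_i=\frac{\theta\sqrt n}L\,\Sigma_i^{-1/2}\sum_{j\le i}\frac{\phi_j\xi_j}{v_j},\qquad X_i=\frac{\theta\sqrt n}L\,\Sigma_{i-1}^{-1/2}\frac{\phi_i\xi_i}{v_i}.
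\]
Since $\Sigma_i\succeq\Sigma_{i-1}$, we have $\|S_i\|\le\|S_{i-1}+X_i\|$. Also $\E_iX_i=0$, and $\|X_i\|\le\theta|\xi_i|\le1$ by the definition of $v_i$.

The function $F(z)=\cosh\|z\|$ satisfies $\nabla^2F\preceq F\cdot I$, and $F(z+z')\le eF(z)$ for $\|z'\|\le1$. Taylor's theorem gives $\E_iF(S_i)\le F(S_{i-1})(1+2\theta^2\E_i\xi_i^2)$. So $F(S_n)\exp(-2\theta^2\sum_i\E_i\xi_i^2)$ has mean at most one. The claim follows from Markov's inequality, $F(z)\ge e^{\|z\|}/2$ and $N(\xi)=L\|S_n\|/(\theta n)$.
\end{proof}

\textbf{The good event.} We apply these lemmas to a bounded number of families of functions. Each family is built from at most four critics, one $\lambda\in\Lambda$ and one feasible $w$. It thus has at most $4p+2q$ real parameters, each of size at most $Z^c$.

Each family is also $Z^c$-Lipschitz in its parameters, in the supremum norm. Indeed, a critic in $\cF$ is $2mdB$-Lipschitz in its weights, and a gated critic is $\sqrt p$-Lipschitz. We have $\sum_a|\pi_\lambda(a|s)-\pi_{\lambda'}(a|s)|\le G\|\lambda-\lambda'\|_2$, and $\psi_\lambda$ is $\beta$-Lipschitz. The remaining operations are sums, bounded products, conditional expectations, Lipschitz scalar maps and division by $1+f_3\ge1$. Finally, $N(z)\le\max_i|z_i|$ by Lemma~\ref{lem:N}(a) below.

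Consequently each family has a net of $Z^{c(p+q)}$ members that reproduces all quantities in the lemmas to within $1/n$. Take $y=\ell$ and a union bound. For $c_0$ large, with probability at least $1-\delta$, the lemmas hold for all members of all families, with $c\ell$ in place of $y$. For a single fixed function we take $y=\iota$. Everything below is deterministic on this event, so the dependence of $(f_k,w_k,\lambda_k)$ on the data causes no difficulty.

\section{Supporting Lemmas}

Let $\cE=\epsilon+H\tau+CH(\epsilon_{\rm cr}+\epsilon_{\rm ac})$. Condition \eqref{eq:n} implies
\begin{equation}\label{eq:small}
\frac{\ell}{\alpha n}\le\frac{216\,\epsilon}H,\qquad \frac{CHt\ell}{n}\le\frac{CMt\ell}n\le\frac\epsilon H,\qquad \big|\hE_\nu V_{f,\lambda}-V_{f,\lambda}(\nu)\big|\le c\epsilon,
\end{equation}
where the last bound is Lemma~\ref{lem:mix} with $\theta=\epsilon/H$. The four lemmas below are proved in Appendix~\ref{app:lemmas}.

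\begin{lemma}[Tilted performance difference]\label{lem:tilt}
For every policy $\pi$, every $\lambda$ and every $f\in\cF$,
\[
V^\pi(\nu)-V_{f,\lambda}(\nu)+\tfrac1{12}\big(\E_{d^\pi_\nu}\sigma^2_{f,\lambda}-4H\big)_+\le3H\,\E_{d^\pi_\nu}|g_{f,\lambda}|+H\,\E_{d^\pi_\nu}\big[e^{V^\pi/H}\tilde A_{f,\lambda}\big].
\]
\end{lemma}

\begin{lemma}[Critic error]\label{lem:critic}
For all $f\in\cF$, $\lambda\in\Lambda$ and $\pi$ with $d^\pi_\nu\le C\mu$,
\[
\E_{d^\pi_\nu}|g_{f,\lambda}|\le4\cL_\lambda(f)+6\alpha C\,\E_{d^\pi_\nu}\sigma^2_{f,\lambda}+c\,\cE/H.
\]
\end{lemma}

\begin{lemma}[Pessimism]\label{lem:pess}
For all $\lambda\in\Lambda$, \ $\inf_{\cF\times\cW_\lambda}\Phi_\lambda\le V^\lambda(\nu)+c\,\cE$.
\end{lemma}

\begin{lemma}[Actor regret]\label{lem:regret}
In both variants of Algorithm~\ref{alg}, $\frac1K\sum_{k=1}^Kw_k^\top\psi_{\lambda_k}(x)\le\epsilon/H$ for every $x$.
\end{lemma}

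\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\pi$ with $\bar d:=d^\pi_\nu\le C\mu$. The good event does not depend on $\pi$. Let a subscript $k$ stand for $(f_k,\lambda_k)$, and put
\[
z_k=\tilde A_k-w_k^\top\psi_{\lambda_k},\qquad R_k=H\,\E_{\bar d}\big[e^{V^\pi/H}w_k^\top\psi_{\lambda_k}\big],\qquad X_k=\tfrac1{12}\big(\E_{\bar d}\sigma_k^2-4H\big)_+.
\]
Since $e^{V^\pi/H}\le3$, Lemma~\ref{lem:tilt} gives
\begin{equation}\label{eq:p1}
V^\pi(\nu)+X_k\le V_k(\nu)+3H\,\E_{\bar d}|g_k|+3H\,\E_{\bar d}|z_k|+R_k.
\end{equation}
We have $18\alpha CH=\epsilon/(12H)\le1/12$, and so $18\alpha CH\,\E_{\bar d}\sigma_k^2\le\epsilon/3+X_k$. Lemma~\ref{lem:critic} then yields
\begin{equation}\label{eq:p2}
3H\,\E_{\bar d}|g_k|\le12H\cL_{\lambda_k}(f_k)+X_k+c\,\cE.
\end{equation}
Since $|z_k|\le2M$, inequalities \eqref{eq:mult} and \eqref{eq:small} give
\begin{equation}\label{eq:p3}
3H\,\E_{\bar d}|z_k|\le12H\tau+3CH\,\E_\mu|z_k|_{4\tau}\le6CH\,\hE|z_k|_{4\tau}+c\,\cE.
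\end{equation}
Insert \eqref{eq:p2} and \eqref{eq:p3} into \eqref{eq:p1}, and use $V_k(\nu)\le\hE_\nu V_k+c\epsilon$. The term $X_k$ cancels, and the three empirical terms add up to $J_k$. Thus
\[
V^\pi(\nu)\le J_k+R_k+c\,\cE.
\]
The weight $e^{V^\pi/H}$ is positive and does not depend on $k$, so Lemma~\ref{lem:regret} gives $\frac1K\sum_kR_k\le3\epsilon$. Averaging over $k$, we obtain $V^\pi(\nu)\le J_{\hat k}+c\,\cE$. By Lemma~\ref{lem:pess} and the $\epsilon$-optimality of $(f_{\hat k},w_{\hat k})$, we have $J_{\hat k}\le V^{\hat\pi}(\nu)+c\,\cE$.
\end{proof}

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:tilt}}

Write $V=V_{f,\lambda}$, $\Delta=V^\pi-V$ and $Y=\Delta(s)-\gamma\Delta(s')$. All expectations are over $x\sim d^\pi_\nu$ and $(r,s')$ drawn at $x$.

Let $\Psi(z)=H(e^{z/H}-1)$. On $[-H,H]$ we have $\Psi''\ge1/(3H)$. By convexity and $\Psi(0)=0$, we also have $\Psi(z)\ge z$ and $\Psi(\gamma z)\le\gamma\Psi(z)$. Expanding $\Psi(\gamma\Delta(s'))$ around $\Delta(s)$ gives
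\[
e^{\Delta(s)/H}\,Y\ \ge\ \Psi(\Delta(s))-\gamma\Psi(\Delta(s'))+\frac{Y^2}{6H}.
\]
Take expectations, multiply by $H$, and apply \eqref{eq:flow} to $U=\Psi\circ\Delta$:
\begin{equation}\label{eq:t1}
H\,\E\big[e^{\Delta(s)/H}Y\big]\ge\Delta(\nu)+\tfrac16\E Y^2.
\end{equation}

Let $Y_0=r+\gamma V^\pi(s')-V^\pi(s)$. The Bellman equation gives $\E[Y_0\mid s]=0$. Moreover $Y+Y_0=r+\gamma V(s')-V(s)$, whose mean given $x$ is $f-V-g_{f,\lambda}$. Since $\Delta\le H$,
\begin{equation}\label{eq:t2}
\E\big[e^{\Delta/H}Y\big]=\E\big[e^{\Delta/H}(f-V-g_{f,\lambda})\big]\le\E\big[e^{V^\pi/H}\tilde A_{f,\lambda}\big]+3\,\E|g_{f,\lambda}|.
\end{equation}

It remains to compare $\E Y^2$ with the variance. Using $r+\gamma V^\pi(s')\le H$, and then \eqref{eq:flow} with $U=(V^\pi)^2$, we get the total variance bound
\[
\E Y_0^2=\E\big[(r+\gamma V^\pi(s'))^2-V^\pi(s)^2\big]\le2H+\E\big[\gamma V^\pi(s')^2-V^\pi(s)^2\big]\le2H.
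\]
Hence $\E\sigma^2_{f,\lambda}\le\E(Y+Y_0)^2\le2\E Y^2+4H$. This gives $\frac16\E Y^2\ge\frac1{12}(\E\sigma^2_{f,\lambda}-4H)_+$, which together with \eqref{eq:t1} and \eqref{eq:t2} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:critic}}

Omit the indices $f,\lambda$. Let $f'$ and $h$ in $\cF$ approximate $T^\lambda f$ and $\sigma^2/H$ as in Assumption~\ref{a:critic}. Put
\[
g'=f-f',\qquad e_1=g-g'=f'-T^\lambda f,\qquad e_2=\sigma^2/H-h.
\]
Since $\mu\le4\mu_\lambda$, we have $\E_\mu|e_j|_\tau\le4\epsilon_{\rm cr}$ for $j=1,2$. Define, pointwise in $x$,
\[
\Gamma=\max_{0\le u\le C}\big\{u(|g'|-8\tau)-6\alpha H(1+h)u^2\big\}\in[0,CH].
\]
The maximizer is $u=|\omega|$, where $\omega\in\Omega$ is built from $(f_1,f_2,f_3)=(f,f',h)$. For this $\omega$ we have $\omega g'=u|g'|$. Using $u\le C$, $|g|\le H$ and $3\alpha CH\le1/2$, we get
\[
\omega g\ge u|g'|-u|e_1|,\qquad 3\alpha u^2g^2\le\tfrac12u(|g'|+|e_1|),\qquad 3\alpha u^2\sigma^2\le3\alpha Hhu^2+\tfrac12u|e_2|.
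\]
Together with \eqref{eq:dead}, these give
\begin{align*}
\omega g-3\alpha\omega^2(\sigma^2+g^2)-2\tau|\omega|
&\ge\tfrac12u|g'|-4\tau u-3\alpha Hhu^2-2C\big(|e_1|_\tau+|e_2|_\tau\big)\\
&\ge\tfrac12\Gamma-2C\big(|e_1|_\tau+|e_2|_\tau\big).
\end{align*}
Average over the sample and use the lower bound of Lemma~\ref{lem:self}. Then apply \eqref{eq:mult} to $\Gamma$, $|e_1|_\tau$ and $|e_2|_\tau$. In view of \eqref{eq:small},
\begin{equation}\label{eq:c1}
\E_\mu\Gamma\le4\cL_\lambda(f)+c\,\cE/H.
\end{equation}

For a lower bound on $\Gamma$, take for $u$ the density of $\bar d=d^\pi_\nu$ with respect to $\mu$. It lies in $[0,C]$, so
\[
\E_\mu\Gamma\ge\E_{\bar d}|g'|-8\tau-6\alpha CH\,\E_{\bar d}(1+h).
\]
We have $\E_{\bar d}|e_j|\le\tau+4C\epsilon_{\rm cr}$ and $6\alpha CH\le\epsilon/H\le1$. Hence the right side is at least $\E_{\bar d}|g|-6\alpha C\,\E_{\bar d}\sigma^2-c\,\cE/H$. Combine this with \eqref{eq:c1}. \qed

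\subsection{Proof of Lemma~\ref{lem:pess}}

Let $f$ approximate $Q^\lambda$ as in Assumption~\ref{a:critic}, and take $w$ from Assumption~\ref{a:actor}. Put $e_Q=f-Q^\lambda$ and $e_V=V_{f,\lambda}-V^\lambda$. Then $\E_\mu|e_Q|_\tau\le4\epsilon_{\rm cr}$. By Jensen's inequality, $|e_V|_\tau$ has mean at most $4\epsilon_{\rm cr}$ under each of $\nu$, $\mu_\cS$ and $\mu P$. We bound the three terms of \eqref{eq:obj}, using \eqref{eq:mult} and \eqref{eq:small}.

For the first term, $\hE_\nu V_{f,\lambda}\le V^\lambda(\nu)+\tau+4\epsilon_{\rm cr}+c\epsilon$.

For the second, $g_{f,\lambda}(x)=e_Q(x)-\gamma\E[e_V(s')\mid x]$, so $\E_\mu|g_{f,\lambda}|_{2\tau}\le8\epsilon_{\rm cr}$. The upper bound of Lemma~\ref{lem:self} and \eqref{eq:dead} give
\[
\cL_\lambda(f)\le C\,\hE|g_{f,\lambda}|_{2\tau}+\frac{c\ell}{\alpha n}\le c\,\cE/H.
\]

For the third, the partial derivatives of $(Q,V)\mapsto e^{-V/H}(Q-V)$ on $[0,H]^2$ are bounded in absolute value by $1$ and $2$. Hence
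\[
\big|\tilde A_{f,\lambda}-w^\top\psi_\lambda\big|_{4\tau}\le\big|e^{-V^\lambda/H}A^\lambda-w^\top\psi_\lambda\big|_\tau+|e_Q|_\tau+2|e_V|_\tau.
\]
The left side is at most $2M$, and its mean under $\mu$ is at most $\epsilon_{\rm ac}+12\epsilon_{\rm cr}$. So the third term of \eqref{eq:obj} is at most $c\,\cE$. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}

Smoothness gives $\log\pi_{\lambda_{k+1}}(a|s)-\log\pi_{\lambda_k}(a|s)\ge\eta\,w_k^\top\psi_{\lambda_k}(x)-\beta\eta^2W^2/2$. The left sides sum to at most $\log|\cA|$. The average in the lemma is therefore at most $\frac{\log|\cA|}{\eta K}+\frac{\beta\eta W^2}2\le\frac\epsilon H$. \qed

\section{Proof of Theorem~\ref{thm:convex}}

We identify a function of $x$ with its vector of values on the sample. Let $\cE'=\epsilon+CH(\sqrt{\epsilon_{\rm gate}}+\epsilon_{\rm comp})$. Condition \eqref{eq:nc} implies $n\ge Ht\iota$ and
\begin{equation}\label{eq:smallc}
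CHL\sqrt{\frac{H\iota}n}\le\epsilon,\qquad\frac{C^2H^3L^2\ell}n\le\epsilon,\qquad\frac{CHML\,t\ell}n\le\epsilon.
\end{equation}

\begin{lemma}\label{lem:N}
(a) For every $z$ there is $\omega\in\mathbb R^n$ with $N(z)=\hE[\omega z]$, $\hE\omega^2\le1$ and $\max_i|\omega_i|\le L$.

(b) For $f,f'\in\cF_{\tilde D}$, \ $\hE|f-f'|\le2N(f-f')+8Hp\iota/n$.
\end{lemma}

\begin{proof}
(a) By duality, $N(z)=\hE[\omega z]$ with $\omega_i=u^\top\phi_i/v_i$ for some $u$ with $\|u\|_{\Sigma_n}\le\sqrt n$. Since $v_i\ge1$, we have $\sum_i\omega_i^2\le\|u\|^2_{\Sigma_n}\le n$. Also $|\omega_i|\le\|u\|_{\Sigma_{i-1}}y_i/v_i\le L$.

(b) The matrix determinant lemma and the AM--GM inequality give
\[
\sum_i\log\Big(1+\frac{y_i^2}{v_i}\Big)=\log\frac{\det\Sigma_n}{\det\Sigma_0}\le p\log(1+B^2n^2)\le L^2.
\]
Let $\mathcal I=\{i:y_i^2\le v_i\}$. At most $2L^2$ indices lie outside $\mathcal I$, and $\sum_{\mathcal I}y_i^2/v_i\le2L^2$. By Cauchy--Schwarz, $S=\sum_{\mathcal I}v_i$ satisfies $S\le n+\sqrt{2nS}$, so $S\le4n$.

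Write $f-f'=u^\top\phi$ with $\|u\|_2\le2B$. Cauchy--Schwarz again gives $\sum_i|u^\top\phi_i|\le4HL^2+2\sqrt n\,\|u\|_{\Sigma_n}$. Finally,
\[
\|u\|_{\Sigma_n}=\|\Sigma_nu\|_{\Sigma_n^{-1}}\le\sqrt n\,N(f-f')+\|u\|_{\Sigma_0}\le\sqrt n\,N(f-f')+2/\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For $f\in\cF_{\tilde D}$ and $\lambda\in\Lambda$, write $V,g,\zeta$ for $V_{f,\lambda},g_{f,\lambda},\zeta^{f,\lambda}$, and let $D=\E_\rho(V-V^*)^2$.

\emph{Step 1: noise.} We split the noise around the fixed function $V^*$. Write $\zeta_i-g(x_i)=\xi_i^*+\xi_i$, where
\[
\xi_i^*=Q^*(x_i)-r_i-\gamma V^*(s_i'),\qquad\xi_i=\gamma\big(\E_i(V-V^*)(s_i')-(V-V^*)(s_i')\big).
\]
Let $U=H-V^*$. The variable $1-r+\gamma U(s')$ lies in $[0,H]$, and its mean given $x$ is $H-Q^*(x)\ge U(s)\ge0$. Since $\gamma\mu P\le\mu_\cS$,
\[
\E_\mu\mathrm{Var}\big(r+\gamma V^*(s')\mid x\big)\le2H+\E_\mu\big[\gamma U(s')^2-U(s)^2\big]\le2H.
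\]
By \eqref{eq:mult} with $y=\iota$, we get $\frac1n\sum_i\E_i(\xi_i^*)^2\le cH$. Lemma~\ref{lem:vec} with $y=\iota$ and $\theta=\frac14\sqrt{\iota/(Hn)}$ then gives $N(\xi^*)\le cL\sqrt{H\iota/n}$.

Next, $\E_i\xi_i^2$ is at most $\gamma\,\E[(V-V^*)^2(s')\mid x]$ evaluated at $x_i$. This function lies in $[0,4H^2]$, and its mean under $\mu$ is at most $2D$ because $\gamma\mu P\le\mu_\cS\le2\rho$. So $\frac1n\sum_i\E_i\xi_i^2\le4D+cH^2t\ell/n$. Apply Lemma~\ref{lem:vec} to $\xi$ with $\theta=1/(960\,LCH^2)$. Adding the two bounds and using \eqref{eq:smallc},
\begin{equation}\label{eq:s1}
12CH\,N(\zeta-g)\le\frac D{10H}+c\epsilon.
\end{equation}

\emph{Step 2: approximation.} Let $z=f'-T^\lambda f$ with $f'\in\cF_{\tilde D}$ and $\E_\mu z^2\le16\epsilon_{\rm gate}$. Put $\kappa=\sqrt{\epsilon_{\rm gate}}+1/n$. For $|\omega|\le L$ we have $\omega z\le\kappa\omega^2+\min\{z^2/(4\kappa),L|z|\}$, and the minimum lies in $[0,2HL]$. Lemma~\ref{lem:N}(a), \eqref{eq:mult} and \eqref{eq:smallc} give
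\begin{equation}\label{eq:s2}
CH\,N(z)\le CH\Big(\kappa+\frac{8\epsilon_{\rm gate}}\kappa+\frac{cHLt\ell}n\Big)\le c\,\cE'.
\end{equation}

\emph{Step 3: the pessimism term.} On $[-H,H]$ we have $1\le\varphi'\le3$, so $|\varphi(V)-\varphi(V^*)|\le3|V-V^*|\le6H$. Let $J^*=\frac12(\hE_\nu+\hE)\varphi(V^*)$. Lemma~\ref{lem:mix} with $\theta=1/15$, applied to both samples, gives
\begin{equation}\label{eq:s3}
\Big|\tfrac12(\hE_\nu+\hE)\varphi(V)-J^*-\E_\rho\big[\varphi(V)-\varphi(V^*)\big]\Big|\le\frac D{10H}+c\epsilon.
\end{equation}

\emph{Step 4: lower bound on the objective.} Let $\tilde d$ be the occupancy measure of $\pi^*$ started from the finite measure $\varphi'(V^*)\rho$. Its mass is at most $3$, and $\tilde d\le3C\mu$. Expand the quadratic $\varphi$ around $V^*$, and apply \eqref{eq:flow}, which is linear in the initial measure, to $V^*-V$. For every $w$,
\begin{align*}
\E_\rho\big[\varphi(V)-\varphi(V^*)\big]&=\frac D{2H}-H\int(f-V-g)\,d\tilde d\\
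&\ge\frac D{2H}-H\int w^\top\psi_\lambda\,d\tilde d-3CH\,\E_\mu|g|-3CH\,\E_\mu\big|f-V-w^\top\psi_\lambda\big|.
\end{align*}
By \eqref{eq:mult}, the last term subtracted is at most the last term of \eqref{eq:objc} plus $c\epsilon$.

Let $f'$ approximate $T^\lambda f$ as in Assumption~\ref{a:convex}, and let $z=f'-T^\lambda f$, so that $g=(f-f')+z$. By \eqref{eq:mult} and Lemma~\ref{lem:N}(b), followed by \eqref{eq:s1} and \eqref{eq:s2},
\[
3CH\,\E_\mu|g|\le12CH\,N(f-f')+c\,\cE'\le12CH\,N(\zeta)+\frac D{10H}+c\,\cE'.
\]
Combining these bounds with \eqref{eq:s3} leaves $D/H$ with the positive coefficient $\frac12-\frac2{10}$. Therefore
\[
\Phi'_\lambda(f,w)\ge J^*-H\int w^\top\psi_\lambda\,d\tilde d-c\,\cE'.
\]
Averaging over the iterates and using Lemma~\ref{lem:regret} gives $J_{\hat k}\ge J^*-c\,\cE'$.

\emph{Step 5: upper bound on the objective.} Take $\lambda=\lambda_{\hat k}$ and let $\mathrm{gap}=V^*(\rho)-V^\lambda(\rho)$. Let $f$ approximate $Q^\lambda$ and let $w^\top\psi_\lambda$ approximate $A^\lambda$, as in Assumption~\ref{a:convex}. Jensen's inequality gives
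\[
\E_\rho|V-V^\lambda|\le2\sqrt{\epsilon_{\rm gate}},\qquad\E_\mu g^2\le16\epsilon_{\rm gate},\qquad\E_\mu\big|f-V-w^\top\psi_\lambda\big|\le\epsilon_{\rm comp}+4\sqrt{\epsilon_{\rm gate}}.
\]
Since $0\le V^\lambda\le V^*\le H$ and $\varphi'\ge2$ on $[0,H]$, we have
\[
\E_\rho\big[\varphi(V)-\varphi(V^*)\big]\le-2\,\mathrm{gap}+6\sqrt{\epsilon_{\rm gate}},\qquad D\le2H\,\mathrm{gap}+8H\sqrt{\epsilon_{\rm gate}}.
\]
Now use \eqref{eq:s1}, \eqref{eq:s2} with $z=g$, \eqref{eq:s3} and \eqref{eq:mult}:
\[
J_{\hat k}\le\Phi'_\lambda(f,w)+\epsilon\le J^*-2\,\mathrm{gap}+\frac{D}{5H}+c\,\cE'\le J^*-\mathrm{gap}+c\,\cE'.
\]
With Step 4 this gives $\mathrm{gap}\le c\,\cE'$. Since $\nu\le2\rho$, we have $V^*(\nu)-V^{\hat\pi}(\nu)\le2\,\mathrm{gap}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The hard instance is of the kind used for finite MDPs by \citet{azar2013} and \citet{li2024}. We embed it so that a network of width $m$ carries on the order of $md$ unknown bits.

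\begin{proof}
\emph{The family.} Let $m_0=\lfloor m/24\rfloor$ and $S=m_0(d-1)\ge md/96$. A state is $(i,z)$, with a context $i=(j,l)\in[m_0]\times[d-1]$ and a bit $z\in\{0,1\}$. The actions are $\{-1,0,1\}$, the reward is $z$, and $\nu$ is uniform.

Let $\kappa=96\epsilon/H\le1/4$, and index the MDPs by $\vartheta\in\{\pm1\}^S$. The next context is uniform and independent of everything else. With probability $\gamma$ the bit is kept. Otherwise it is redrawn with mean $\frac12+\kappa a\vartheta_i$. The behavior policy starts from $\nu$ and plays each of $\pm1$ with probability $2/C$.

The value of the policy $a=\vartheta_i$ depends only on $z$, and it differs by $1/(1-\gamma^2)$ between $z=1$ and $z=0$. Its advantage is therefore
\begin{equation}\label{eq:adv}
\frac{\gamma\kappa}{1+\gamma}\,(a\vartheta_i-1)\le0,
\end{equation}
so this policy is optimal. Under any policy and at any time, the context is uniform and independent of the bit, and the bit has mean in $[\frac14,\frac34]$.

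\emph{Part (i).} Under the behavior policy a redrawn bit is fair. So $\mu=\nu\otimes\pi_b$ is stationary, and the distance at lag $j$ in Assumption~\ref{a:data} is at most $\gamma^{j-1}\le e^{1-j/H}$. Each pair with $a\ne0$ has mass $1/(SC)$ under $\mu$ and at most $3/(4S)$ under $d^{\pi^*}_\nu$. Hence $d^{\pi^*}_\nu\le C\mu$.

The actor is the tabular softmax, with $q=6S\le md$ and $\beta=1$. It has $w^\top\psi_\lambda(s,a)=w(s,a)-\sum_{a'}\pi_\lambda(a'|s)w(s,a')$. Thus $w=e^{-V^\lambda/H}A^\lambda$ satisfies Assumption~\ref{a:actor} exactly, with $M=H$ and $W=H\sqrt q$.

For the critic, number the triples $(j,z,a)$ by $y\in[6m_0]$, and encode a pair as $(y/(6m_0),\mathbf e_l)\in[0,1]^d$, where $\mathbf e_l$ is a standard basis vector. Let $F(y,l)$ be any $[0,H]$-valued function. For $y_0\in[6m_0]$ and an integer $y_1$,
\[
\big(H(y-y_1)+F(y_0,l)\big)_+-\big(H(y-y_1)\big)_+=F(y_0,l)\,\mathbf 1\{y\ge y_1\}.
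\]
Both arguments are linear in the encoding. Subtracting the case $y_1=y_0+1$ from the case $y_1=y_0$ gives $F(y_0,l)\mathbf 1\{y=y_0\}$ with four neurons, whose weights are at most $mH$ in absolute value. Summing over $y_0$ uses $24m_0\le m$ neurons. So $F\in\cF$, and Assumption~\ref{a:critic} holds exactly.

\emph{Part (ii).} For an output $\hat\pi$, let $\mathrm{err}=\frac1S\sum_i\big(1-\hat\pi(\vartheta_i\mid i,0)\big)$. The performance difference identity, \eqref{eq:adv} and $\gamma\ge1/2$ give
\[
V^*(\nu)-V^{\hat\pi}(\nu)\ge H\cdot\frac\kappa3\cdot\frac{\mathrm{err}}4=8\epsilon\cdot\mathrm{err}.
\]
Changing the sign of $\vartheta_i$ affects only transitions from context $i$ with $a\ne0$. There it swaps the two probabilities $(\frac12\pm\kappa)/H$ that the bit changes. The KL divergence between these Bernoulli laws is at most their $\chi^2$ divergence, which is at most $20\kappa^2/H$.

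Draw $\vartheta$ uniformly, and let $\bar n$ be the expected number of observed transitions with $a\neq0$. By the chain rule, the KL divergence between the data under $\vartheta$ and under $\vartheta$ with coordinate $i$ flipped, averaged over $i$ and $\vartheta$, is at most $20\kappa^2\bar n/(HS)$. The two-point testing bound in each coordinate, with the inequalities of Pinsker and Jensen, yields
\[
\E[\mathrm{err}]\ge\frac12\Big(1-\sqrt{\frac{10\kappa^2\bar n}{HS}}\Big).
\]
Suppose $\bar n\le HS/(40\kappa^2)$. Then $\E[\mathrm{err}]\ge1/4$. Since $\mathrm{err}\le1$, some $\vartheta$ has $\Pr(\mathrm{err}>1/8)\ge1/7$, and the learner fails there with probability greater than $1/8$. A successful learner therefore has
\[
\bar n>\frac{HS}{40\kappa^2}\ge\frac{mdH^3}{c\,\epsilon^2}.
\]
Finally, $\bar n=4n/C$ for the behavior policy, and $\bar n\le n$ for adaptive queries.
\end{proof}

\end{document}
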